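# Technical note: The optimal regret constant for Kiefer–Wolfowitz problems and nonparametric multi-product dynamic pricing with an unknown horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Li, and Luo (2020) proved that Kiefer–Wolfowitz stochastic approximation (KWSA) has regret at most $\kappa_1\sqrt T+\kappa_2$ simultaneously for all $T$. We determine the best possible $\kappa_1$ in every dimension $d$. Under a mild continuity condition on the noise, the infimum of the attainable values is $c_d\sigma$. Here $\sigma$ is the standard deviation of the noise at the optimum, and $c_d$ is the value of a Gaussian control problem that depends only on $d$. The upper bound needs neither convexity nor knowledge of the curvature. The lower bound holds for every policy on almost every quadratic instance with any given Hessian. We prove that $3d/\sqrt8\le c_d<\sqrt2\,d$ for all $d$, and that $c_d=\sqrt2\,(d-\sqrt d)+o(\sqrt d)$. The same constant is optimal for nonparametric multi-product pricing.

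**Keywords:** dynamic pricing and learning, Kiefer–Wolfowitz algorithm, sharp constants, stochastic approximation, unknown horizon

## 1 | INTRODUCTION

A seller who does not know how demand responds to prices must pay for that knowledge with lost revenue. Often the seller also does not know how long the products will be sold. A useful guarantee must then hold at every horizon $T$ for one and the same policy.

Hong, Li, and Luo (2020) give such a guarantee. For a twice continuously differentiable, strongly convex objective with an interior optimum, they show that a variant of the algorithm of Kiefer and Wolfowitz (1952) has expected cumulative regret
$$R(T)\le\kappa_1\sqrt T+\kappa_2\qquad\text{for all }T=1,2,\dots\tag{1}$$
The order $\sqrt T$ is optimal, so the long-run cost of learning is decided by $\kappa_1$. Their $\kappa_1$ depends on bounds $B_1I\preceq\nabla^2f\preceq B_2I$, on a global moment bound, and on tuning parameters.

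In this note we find the optimal $\kappa_1$. We define a constant $c_d$ and prove the following.

* Every $\kappa_1>c_d\sigma$ is attainable, even for nonconvex objectives, provided the optimum is unique, interior and nondegenerate and the noise is regular there (Theorem 2).
* No policy attains $\kappa_1<c_d\sigma$ on a set of quadratic instances of positive measure, even if it knows the Hessian and the Gaussian noise law (Theorem 3).
* For every $d$ we have $3d/\sqrt8\le c_d<\sqrt2\,d$, and $c_d=\sqrt2(d-\sqrt d)+o(\sqrt d)$ (Theorem 5).

As a first step we show that a Hessian-scaled KWSA algorithm attains $\sqrt2\,d\sigma$. This value is not optimal in any dimension. Finite differences learn only from deliberate perturbations, but each revision of the estimated optimum is also an experiment. The term $\sqrt{2d}$ measures the most that can be gained from those revisions.

Two lines of research are close to ours. The first is pricing with demand learning. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) prove lower bounds of order $\sqrt T$ for parametric models. Besbes and Zeevi (2015) come within logarithmic factors of that order without a parametric model, and Hong et al. (2020) attain it. We show that the nonparametric problem and a quadratic parametric subproblem have the same optimal constant as well.

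The second line is stochastic approximation and bandit optimization. Lai and Robbins (1979) study the cumulative cost of root finding, and Cope (2009) obtains the $\sqrt T$ rate for KWSA. Shamir (2013) proves a lower bound of order $d\sqrt T$ for smooth, strongly convex objectives. The closest explicit upper bound is that of Akhavan, Pontil, and Tsybakov (2020). In our notation its leading coefficient is $\sqrt{6B_2/B_1}\,d\sigma$, with regret measured at the iterates. Bubeck, Munos, Stoltz, and Szepesvári (2011) obtain $\sqrt T$ up to logarithms for nonconvex objectives with a quadratic optimum. For general convex objectives the minimax regret lies between $d^{4/3}\sqrt T$ (Rajaraman & Han, 2026) and, up to logarithms, $d^{3/2}\sqrt T$ (Bakhtiari, Jamieson, Lattimore, & Ratliff, 2026). None of these results identifies the optimal $\kappa_1$.

We borrow several tools: Hessian scaling in stochastic approximation (see Spall, 2000), Gaussian limits of adaptive experiments (Kuang & Wager, 2021; Che & Namkoong, 2023), and randomly shifted geometric schedules (Kao, Reif, & Tate, 1996).

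Our results concern $\kappa_1$. The constant $\kappa_2$ depends on the instance, may be very large, and is not given explicitly. We therefore make no claim about worst-case regret at a fixed horizon.

Section 2 presents the algorithms and the matching bounds. Section 3 applies them to pricing, Section 4 evaluates $c_d$, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 | KWSA ALGORITHM AND THE OPTIMAL REGRET CONSTANT

Consider the problem
$$\min_{x\in\Omega}\{f(x):=\mathrm E[F(x,\xi)]\},$$
where $\Omega\subset\mathbb R^d$ is convex and compact with nonempty interior. In period $t$ a possibly randomized policy chooses $\tilde x_t\in\Omega$ and observes $F(\tilde x_t,\xi_t)$, where the $\xi_t$ are i.i.d. The policy is not told the horizon. Its regret is $R(T)=\sum_{t\le T}\mathrm E[f(\tilde x_t)-f(x^*)]$. An instruction to evaluate a point outside $\Omega$ means that its Euclidean projection onto $\Omega$ is evaluated.

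**Assumption 1.** $\mathrm E[F(x,\xi)^2]\le M<\infty$ on $\Omega$.

**Assumption 2.** The function $f$ is continuous and has a unique minimizer $x^*\in\operatorname{int}\Omega$. It is twice continuously differentiable near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite.

These conditions are weaker than Assumptions 1–4 of Hong et al. (2020). Put
$$\sigma^2=\lim_{\delta\downarrow0}\ \sup_{\|x-x^*\|\le\delta}\operatorname{Var}F(x,\xi).$$
Write $\|x\|_H^2=x^{\mathsf T}Hx$, and let $C$ denote finite constants that may depend on the instance. Assumption 2 gives
$$C^{-1}\|x-x^*\|^2\le f(x)-f(x^*)\le C\|x-x^*\|^2\quad\text{on }\Omega,\tag{2}$$
and, as $x\to x^*$,
$$f(x)-f(x^*)=(\tfrac12+o(1))\|x-x^*\|_H^2,\qquad \nabla f(x)=H(x-x^*)+o(\|x-x^*\|).\tag{3}$$
Under the projection convention, the upper bound in (2) holds on all of $\mathbb R^d$.

### 2.1 | A Hessian-scaled KWSA algorithm

A small number of periods suffices to locate $x^*$ and $H$ roughly.

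**Lemma 1.** *For each $j\ge1$ there is a procedure, called survey $j$, that depends only on $\Omega$ and uses a deterministic number $O(j^{d+9})$ of periods. It returns $\hat x\in\Omega$ and a positive definite matrix $\hat H$. Under Assumptions 1 and 2 there are numbers $\epsilon_j\to0$ such that, with probability $1-O(4^{-j})$,*
$$\|\hat x-x^*\|\le C/j,\qquad\|\hat H-H\|\le\epsilon_j .$$

We say that the survey *succeeds* when these two inequalities hold.

> **ALGORITHM 1. Hessian-scaled KWSA**
>
> **Initialization.** Choose $s>0$ and $x_1\in\Omega$. Put $h_n^2=s\sqrt d/(2\sqrt n)$. Perform the following steps for $n=1,2,\dots$
>
> **Step 1. Localization.** Let $j=1+\lfloor\log_2n\rfloor$. If $n=2^{j-1}$, run survey $j$ to renew $(\hat x,\hat H)$. If $\|x_n-\hat x\|>j^{-1/2}$, reset $x_n=\hat x$.
>
> **Step 2. Evaluation.** For $i=1,\dots,d$, evaluate $x_n\pm h_n\hat H^{-1/2}e_i$. Let $G_i$ be the difference of the two observations divided by $2h_n$.
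>
> **Step 3. Updating.** Set $x_{n+1}=x_n-\hat H^{-1/2}G/(2n)$.

Below, $x_n$ denotes the value after Step 1. These values are uniformly bounded.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $s\ge\sigma$ satisfies*
$$\limsup_n\sqrt n\,\mathrm E\|x_n-x^*\|_H^2\le\tfrac12s\sqrt d,\qquad\limsup_T R(T)/\sqrt T\le\sqrt2\,ds .$$

*Proof.* Let $b_n=\mathrm E\|x_n-x^*\|_H^2$. The survey in force at iteration $n$ fails with probability $O(n^{-2})$. If it succeeds and $n$ is large, a reset reduces the $H$-distance to $x^*$, because it replaces a Euclidean distance of at least $j^{-1/2}-C/j$ by one of at most $C/j$.

On success, all evaluated points are uniformly within $o(1)$ of $x^*$. Integrating the gradient expansion in (3) along each segment shows that $G$ has conditional mean
$$\hat H^{-1/2}H(x_n-x^*)+o(\|x_n-x^*\|+h_n).$$
Its conditional covariance is at most $(s^2+o(1))I/(2h_n^2)$. Since $ds^2/(8n^2h_n^2)=\frac14s\sqrt d\,n^{-3/2}$, we obtain
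$$b_{n+1}\le\Big(1-\frac{1-o(1)}n\Big)b_n+\big(\tfrac14s\sqrt d+o(1)\big)n^{-3/2}.$$
Thus $b_n'=\sqrt n\,b_n$ satisfies
$$b_{n+1}'\le\Big(1-\frac{1/2-o(1)}n\Big)b_n'+\frac{s\sqrt d/4+o(1)}n,$$
which gives the first claim.

By (3), Step 2 has expected regret at most
$$(1+o(1))\,d\,(b_n+h_n^2)+O(n^{-2})\le(1+o(1))\,sd^{3/2}n^{-1/2}.$$
Sum this over $n\le\lceil T/(2d)\rceil$. The surveys add only a polylogarithmic term, and the second claim follows. ∎

### 2.2 | The constant $c_d$ and an algorithm that approaches it

Let $\theta\sim\mathcal N(0,I_d)$, $\nu\sim\mathcal N(0,1)$ and a standard Brownian motion $B$ be independent. A controller chooses $y(u)\in\mathbb R^d$ and observes
$$dZ(u)=(\nu+\theta^{\mathsf T}y(u))\,du+dB(u),\qquad u\ge1.$$

A *plan* on $[1,N]$ uses a deterministic partition into finitely many intervals, called cells. On cell $i$, of length $\ell_i$, it holds $y(u)=y_i$ and records the average slope of $Z$,
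$$Z_i=\nu+\theta^{\mathsf T}y_i+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,1/\ell_i).$$
Each $y_i$ is a measurable function of $Z_1,\dots,Z_{i-1}$ and an independent random seed. For integers $N\ge2$ define
$$J=\mathrm E\int_1^N\frac{\|y(u)-\theta\|^2}{\sqrt u}\,du,\qquad V_d(N)=\inf_{\text{plans}}J,\qquad c_d=\liminf_{N\to\infty}\frac{V_d(N)}{\log N}.\tag{4}$$
Section 4 shows that $c_d$ is finite. A plan is *regular* if it has no seed and each $y_i$ is a bounded continuous function of the earlier observations.

**Lemma 2.** *The infimum $V_d(N)$ is unchanged when it is restricted to regular plans.*

To run a plan on the original problem we need a central limit theorem near $x^*$.

**Assumption 3.** $\operatorname{Var}F(x,\xi)$ is continuous at $x^*$, and
$$\lim_{a\to\infty}\limsup_{x\to x^*}\mathrm E\big[F(x,\xi)^2\,\mathbf 1\{|F(x,\xi)|>a\}\big]=0.$$

This holds, for example, if $F(\cdot,\xi)$ is continuous in mean square at $x^*$.

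> **ALGORITHM 2. KWSA followed by a plan**
>
> **Initialization.** Choose $s>0$, $\gamma\in(0,1]$ and a regular plan on $[1,N]$. Add independent $\mathcal N(0,\gamma^2)$ noise to every observation. Put $L=N+2d+3$ and draw $U$ uniformly from $[0,1]$. For $n=L^U,L^{1+U},L^{2+U},\dots$, run the following *epoch* on the periods in $(n,Ln]$.
>
> **Step 1. KWSA.** During $(n,2n]$, run Algorithm 1 afresh with input $s+1$. Let $x^\circ$ and $\hat H$ be the iterate and matrix used in its last completed iteration.
>
> **Step 2. Scaling.** Evaluate $x^\circ$ during $(2n,3n]$. Let $\hat\sigma$ be the sample standard deviation, clipped to $[\gamma,s+1]$, and put $A=\hat\sigma^{1/2}n^{-1/4}\hat H^{-1/2}$. The *score* of a batch of observations is its average times $\sqrt n/\hat\sigma$.
>
> **Step 3. Centering.** In $2d$ batches of length $n$, evaluate the points $x^\circ\pm Ae_i/\sqrt2$, obtaining scores $Y_i^\pm$. Put $x^c=x^\circ-A(Y^+-Y^-)/\sqrt2$. Evaluate $x^c$ in one more batch of length $n$, obtaining the score $Y_0$.
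>
> **Step 4. Control.** Identify plan time $u$ with period $(u+2d+3)n$. During cell $i$ evaluate $x^c+Ay_i$, obtaining the score $Y_i$. Pass $Z_i=\frac12\|y_i\|^2-Y_i+Y_0$ to the plan.

A fixed point of $\Omega$ is used before the first epoch, and in any epoch too short for these steps.

**Theorem 2.** *For every $s>0$ and $\epsilon>0$, the inputs of Algorithm 2 can be chosen, depending only on $(d,s,\epsilon)$, so that the following holds. For every instance satisfying Assumptions 1–3 with $\sigma\le s$, there is $\kappa_2<\infty$ such that*
$$R(T)\le(c_d\sigma+\epsilon)\sqrt T+\kappa_2\qquad\text{for all }T=1,2,\dots$$

*Proof.* Put $\sigma_\gamma^2=\sigma^2+\gamma^2$. We first study a single epoch as $n\to\infty$.

Let $\mathcal G$ be the event that the survey behind $(x^\circ,\hat H)$ succeeded. Its complement has probability $O(n^{-2})$ and contributes $o(1)$ to the expected regret. Step 1 completes $(1-o(1))n/(2d)$ iterations, so Theorem 1 gives
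$$\mathrm E\|x^\circ-x^*\|_H^2\le(1+o(1))\,(s+1)d/\sqrt{2n}.\tag{5}$$
Hence $\theta^\circ=A^{-1}(x^*-x^\circ)$ is bounded in $L^2$ on $\mathcal G$. Assumption 3 and the weak law of large numbers give $\hat\sigma\to\sigma_\gamma$ in probability.

Let $\theta_n=A^{-1}(x^*-x^c)$. On $\mathcal G$ we have $(\sqrt n/\hat\sigma)A^{\mathsf T}HA=I+o(1)$. The gradient expansion in (3) therefore gives, uniformly on $\mathcal G$,
$$\theta_n=\theta^\circ+(Y^+-Y^-)/\sqrt2=\zeta_n+o(1+\|\theta^\circ\|),$$
where $\zeta_n$ is the centered noise in $(Y^+-Y^-)/\sqrt2$.

Consider a batch of length $\ell n$ at a point that tends to $x^*$ in probability. By Assumption 3 and Lindeberg's theorem, the conditional characteristic function of the noise in its score, given the past, converges in probability to that of $\mathcal N(0,1/\ell)$. Apply this to the batches in order, and let $\varepsilon_i'$ be the noise in $Y_i$. Then $\theta_n,\varepsilon_0',\varepsilon_1',\dots$ converge jointly in law to independent variables with laws $\mathcal N(0,I_d)$, $\mathcal N(0,1)$, $\mathcal N(0,1/\ell_1),\dots$ Moreover $\mathrm E[\|\zeta_n\|^2;\mathcal G]\to d$. Thus $\mathrm E[\|\theta_n\|^2;\mathcal G]\to d$, and $\|\theta_n\|^2\mathbf 1_{\mathcal G}$ is uniformly integrable as $n\to\infty$.

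The plan is bounded, so (3) gives
$$Z_i=\varepsilon_0'+\theta_n^{\mathsf T}y_i-\varepsilon_i'+o_P(1).$$
The plan is also continuous, so $(\theta_n,y_1,y_2,\dots)$ converges in law to its counterpart in problem (4). Furthermore,
$$\sqrt n\,[f(x^c+Ay_i)-f(x^*)]=\tfrac12\sigma_\gamma\|y_i-\theta_n\|^2+o_P(1).$$
By (2), the left side is at most $C(1+\|\theta_n\|^2)$ on $\mathcal G$. Its expectation therefore converges to $\frac12\sigma_\gamma\mathrm E\|y_i-\theta\|^2$.

By Theorem 1, (3) and (5), the expected regret of Steps 1–3, divided by $\sqrt n$, is asymptotically at most
$$(s+1)\Big[\sqrt2\,d+\frac d{2\sqrt2}+\Big(\frac{d^2}{\sqrt2}+\frac d2\Big)+\frac d2\Big]\le4d^2(s+1).$$

Let $\sqrt n\,\rho_n(w)$ be the expected regret of the epoch during $(n,wn]$, for $1<w\le L$. The functions $\rho_n$ are uniformly bounded, and we have shown that
$$\limsup_n\rho_n(w)\le\mu([1,w]).$$
Here $\mu$ has mass $4d^2(s+1)$ at $1$, and density $\frac12\sigma_\gamma\mathrm E\|y(u)-\theta\|^2$ at the point $u+2d+3$ for $u\in[1,N]$.

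Now let $T>L$, and write $T=wn$, where $(n,Ln]$ is the epoch containing $T$. Because of $U$, the variable $\log w$ is uniform on $(0,\log L]$. The earlier epochs have scales $n/L,n/L^2,\dots$ Fatou's lemma and then Fubini's theorem give
$$\begin{aligned}
\limsup_T\frac{R(T)}{\sqrt T}&\le\frac1{\log L}\int_1^Lw^{-3/2}\Big[\mu([1,w])+\frac{\mu([1,L])}{\sqrt L-1}\Big]dw\\
&=\frac2{\log L}\int w^{-1/2}\mu(dw)\ \le\ \frac{8d^2(s+1)+\sigma_\gamma J}{\log N}.
\end{aligned}\tag{6}$$
By (4) and Lemma 2, we can choose $\gamma$, $N$ and the plan so that the last expression is at most $c_d\sigma+\epsilon/2$ for every $\sigma\le s$. Then $\sup_T\{R(T)-(c_d\sigma+\epsilon)\sqrt T\}$ is finite. ∎

### 2.3 | The matching lower bound

**Theorem 3.** *Fix $\Omega$, a positive definite $H$ and $\sigma>0$. Consider the instances*
$$F(x,\xi)=c+\tfrac12\|x-x^*\|_H^2+\sigma\xi,\qquad\xi\sim\mathcal N(0,1).$$
*For every policy, and for Lebesgue-almost every $(x^*,c)\in\operatorname{int}\Omega\times\mathbb R$,*
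$$\limsup_T R(T)/\sqrt T\ge c_d\sigma .$$

*Proof.* Rescaling $F$ and $x$ reduces the claim to $H=I$ and $\sigma=1$. Suppose it fails. By countable subadditivity there are $0\le\kappa_1<c_d$, $0\le\kappa_2<\infty$ and a bounded set $\mathcal A$ of positive measure on which (1) holds. We convert the policy into a plan on $[1,N]$ with cells of length $1/n$, where $n$ is a large integer.

As part of the seed, draw $(x^\circ,c^\circ)$ uniformly from $\mathcal A$. When the policy chooses $\tilde x_t$, play $y_t=n^{1/4}(\tilde x_t-x^\circ)$ and return to the policy the value
$$c^\circ+n^{-1/2}\big(\tfrac12\|y_t\|^2-Z_t\big).$$
Conditionally on $(x^\circ,c^\circ,\theta,\nu)$, the policy faces exactly the instance
$$x^*=x^\circ+n^{-1/4}\theta,\qquad c=c^\circ-n^{-1/2}\big(\tfrac12\|\theta\|^2+\nu\big).$$
Let $\mathcal E_n=\{(x^*,c)\in\mathcal A\}$. Continuity of translations in $L^1$ gives $\mathrm P(\mathcal E_n)\to1$. Since $\lceil n(u-1)\rceil\le nu$, inequality (1) implies
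$$\mathrm E\Big[\int_1^u\|y-\theta\|^2;\ \mathcal E_n\Big]\le2\kappa_1\sqrt u+2\kappa_2/\sqrt n.\tag{7}$$
Integration by parts bounds the contribution of $\mathcal E_n$ to $J$ by $\kappa_1(2+\log N)+2\kappa_2/\sqrt n$.

To control the complement of $\mathcal E_n$, fix $a>0$ and modify the plan. It switches permanently to $y=0$ just before the first cell that would make $\int\|y\|^2$ exceed $a$. The complement then contributes at most $\mathrm E[2a+2N\|\theta\|^2;\mathcal E_n^c]$, which tends to zero as $n\to\infty$.

By (7) and Markov's inequality, the probability that $\mathcal E_n$ holds and a switch occurs is $O(1/a)$, uniformly in $n$. By Cauchy–Schwarz, switching adds $O(a^{-1/2})$ to the cost on $\mathcal E_n$. Let $n\to\infty$ and then $a\to\infty$, with $N$ fixed. We obtain
$$V_d(N)\le\kappa_1(2+\log N)\qquad\text{for every }N.\tag{8}$$
Hence $c_d\le\kappa_1$, a contradiction. ∎

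*Remark 1.* By Theorem 2, the argument for (8) applies to every $\kappa_1>c_d$. Combining Theorem 3 with (6) for $s=\sigma=1$ gives a reverse bound. Together,
$$c_d\log N-16d^2\le V_d(N)\le c_d\log N+2c_d .$$
In particular, the lower limit in (4) is a limit.

## 3 | MULTI-PRODUCT DYNAMIC PRICING

A seller of $d$ products posts a price vector $p\in\Omega\subset(0,\infty)^d$ in each period. The seller observes a random demand vector $D(p)$ and earns $\Theta(p)=p^{\mathsf T}D(p)$. Regret is measured against the maximizer $p^*$ of $\mathrm E\,\Theta(p)$.

**Theorem 4.** *Suppose that $\sup_\Omega\mathrm E\|D(p)\|^2<\infty$ and that $F=-\Theta$ satisfies Assumptions 2 and 3. Let $\sigma^2=p^{*\mathsf T}\operatorname{Cov}(D(p^*))\,p^*$, and suppose $\sigma\le s$. For every $\epsilon>0$, the policy of Theorem 2, applied to the negative revenues, satisfies (1) with $\kappa_1=c_d\sigma+\epsilon$.*

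*Conversely, fix $\sigma>0$. No pricing policy satisfies (1) with $\kappa_1<c_d\sigma$ on all such instances. This remains true if the expected revenue is strongly concave and $\kappa_2$ may depend on the instance.*

*Proof.* Since $\Omega$ is bounded, Assumption 1 holds and Theorem 2 applies. For the converse, take
$$D(p)=\frac p{\|p\|^2}\Big(c-\tfrac12\|p-p^*\|^2+\sigma\xi\Big),\qquad\xi\sim\mathcal N(0,1).$$
The demand vector is a known function of the price and the revenue, so observing it gives no further information. Apply Theorem 3. ∎

## 4 | EVALUATION OF THE CONSTANT

**Theorem 5.** *For every $d\ge1$,*
$$\frac{3d}{\sqrt8}\le c_d<\sqrt2\,d .$$
*As $d\to\infty$, $c_d=\sqrt2\,(d-\sqrt d)+o(\sqrt d)$.*

### 4.1 | Proof of the lower bounds

Fix a regular plan, and condition on the path of $Z$ up to time $u$. The likelihood is Gaussian in $(\nu,\theta)$. Put $\bar y(u)=u^{-1}\int_1^uy$. Integrating out $\nu$ shows that the posterior of $\theta$ is $\mathcal N(m,S^{-1})$, where
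$$S=I+\int_1^uyy^{\mathsf T}-u\bar y\bar y^{\mathsf T},\qquad dS=(y-\bar y)(y-\bar y)^{\mathsf T}du,\qquad dm=S^{-1}(y-\bar y)\,d\hat B.$$
Here $\hat B$ is the innovation Brownian motion of the Kalman–Bucy filter.

Pass to the time $\tau=\log u$, and define
$$P=S/\sqrt u,\qquad v=u^{1/4}(y-\bar y),\qquad w=u^{1/4}(m-\bar y).$$
Then $P(0)=I$ and $w(0)=0$. For a scalar Brownian motion $\tilde B$,
$$dP=(vv^{\mathsf T}-P/2)\,d\tau,\qquad dw=(w/4-v)\,d\tau+P^{-1}v\,d\tilde B,$$
and the cost is
$$J=\mathrm E\int_0^{\log N}\big(\|v-w\|^2+\operatorname{tr}P^{-1}\big)\,d\tau .$$
The processes $v$, $P$ and $P^{-1}$ are bounded on this interval, so the stochastic integrals below have mean zero.

We use the following argument twice. Suppose that a process $Q\ge0$ starts at zero and that its drift $\mathcal DQ$ satisfies
$$\|v-w\|^2-\mathcal DQ\ge v^{\mathsf T}\varphi(P)v-k_0,\tag{9}$$
where $\varphi$ is continuous on $(0,\infty)$, negative near $0$ and positive near $\infty$. An antiderivative $\Phi$ of $\varphi$ is then bounded below, and
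$$\frac d{d\tau}\operatorname{tr}\Phi(P)=v^{\mathsf T}\varphi(P)v-\tfrac12\operatorname{tr}\big(P\varphi(P)\big).$$
Also $\mathrm E\int\mathcal DQ\ge0$. Integrate (9) and divide by $\log N$. The boundary term from $\Phi$ has a lower bound independent of the plan and of $N$, so
$$c_d\ge d\inf_{\lambda>0}\Big\{\frac{\lambda\varphi(\lambda)}2+\frac1\lambda\Big\}-k_0.\tag{10}$$

**Every dimension.** Take $Q=\frac34\|w\|^2$. The left side of (9) equals
$$\|v\|^2-\tfrac12v^{\mathsf T}w+\tfrac58\|w\|^2-\tfrac34v^{\mathsf T}P^{-2}v .$$
Minimizing over $w$ gives (9) with $\varphi(\lambda)=\frac9{10}-\frac3{4\lambda^2}$ and $k_0=0$. Hence
$$c_d\ge d\inf_\lambda\Big\{\frac{9\lambda}{20}+\frac5{8\lambda}\Big\}=\frac{3d}{\sqrt8}.$$

**Large dimension.** Let $0<\beta\le\alpha/4$, and put
$$a=\sqrt2+\alpha,\qquad W=(P+\alpha I)^{-1},\qquad Y=I-aW,\qquad q=w^{\mathsf T}Wv,\qquad e=Yv-w .$$
Take $Q=\beta w^{\mathsf T}Ww$. Itô's formula and $WPW\preceq W$ give
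$$\mathcal DQ\le\beta\big(w^{\mathsf T}Ww-2q-q^2+v^{\mathsf T}P^{-2}Wv\big).$$
From $e=(v-w)-aWv$ and $w=Yv-e$ we get
$$\|v-w\|^2=\|e\|^2+v^{\mathsf T}(I-Y^2)v-2aq,\qquad w^{\mathsf T}Ww\le2v^{\mathsf T}Y^2Wv+\frac2\alpha\|e\|^2 .$$
Finally, $\beta q^2-2(a-\beta)q\ge-a^2/\beta$. Thus (9) holds with $k_0=a^2/\beta$ and, writing $\delta=\lambda-\sqrt2$,
$$\varphi(\lambda)=1-\frac{\delta^2}{(\lambda+\alpha)^2}-\frac{2\beta\delta^2}{(\lambda+\alpha)^3}-\frac\beta{\lambda^2(\lambda+\alpha)} .$$
This function tends to $-\infty$ at $0$, and $\lambda\varphi(\lambda)\to2(a-\beta)>0$ at infinity.

Since $\lambda/2+1/\lambda=\sqrt2+\delta^2/(2\lambda)$,
$$\frac{\lambda\varphi(\lambda)}2+\frac1\lambda-\sqrt2\ \ge\ \frac{(\alpha-2\beta)\delta^2-\beta}{2\lambda(\lambda+\alpha)}\ \ge\ -\frac\beta{4(1-\sqrt{\beta/\alpha})^2}.$$
The last step holds because the numerator can be negative only when $|\delta|<\sqrt{2\beta/\alpha}$. For large $d$ choose $\beta=\sqrt{8/d}$ and $\alpha=d^{-1/6}$. Then (10) gives
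$$c_d\ge\sqrt2\,d-\frac{\beta d}{4(1-\sqrt{\beta/\alpha})^2}-\frac{(\sqrt2+\alpha)^2}\beta=\sqrt2\,d-\sqrt{2d}-O(d^{1/3}).$$

### 4.2 | Proof of the upper bounds

**The plan.** Fix $\eta\in(0,1]$, an integer $r\ge2$, and a real polynomial $k(\zeta)=\sum_ik_i\zeta^i$ with $k(1)=1$. Let $E$ and $K$ be the lower triangular $r\times r$ matrices with $E_{il}=1$ and $K_{il}=k_{i-l}$ for $i\ge l$. Step $j=0,1,\dots$ occupies $[u_j,u_{j+1}]$ and has *level* $\lambda_j$, where
$$u_j=e^{2j\eta},\qquad\lambda_j=\sqrt2\,e^{(j+1/2)\eta}.$$

The plan retains only certain differences of observations, from which $\nu$ cancels. In this subsection $\mathcal N(m,S^{-1})$ denotes the posterior given the retained data. It is Gaussian because every action is a function of previously retained data.

For a unit vector $e$, play $m\pm he$ on two cells of length $\ell$ and retain the difference. Such a *probe* adds $2h^2\ell\,ee^{\mathsf T}$ to $S$. In step $j$ its expected cost exceeds that of playing $m$ by at most $2h^2\ell/\sqrt{u_j}$. We let the probes occupy an arbitrarily small fraction of each step and omit that fraction from the formulas. It changes the remaining cell lengths by a factor arbitrarily close to one, and it adds arbitrarily little cost per step.

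At the start of step $j$, probe along the eigenvectors of $S$ so that every eigenvalue below $\lambda_j$ becomes $\lambda_j$. Group the steps into blocks of $r$. Within a block, let $m_0$ be the initial posterior mean and $m_i$ the mean after the probes of its $i$th step. Put $\Delta_i=m_i-m_{i-1}$. For the rest of that step, of length $\ell_i$, play
$$y_i=m_0+\sum_{l\le i}(EK)_{il}\Delta_l .$$
At the end of the block, retain the differences among these $r$ observations. This adds to $S$ the matrix
$$\sum_i\ell_i(y_i-\bar y)(y_i-\bar y)^{\mathsf T},\qquad\bar y=\frac{\sum_i\ell_iy_i}{\sum_i\ell_i}.\tag{11}$$

**Its cost.** We ignore the first block, whose cost does not depend on $N$. Given the history before a block, $S$ evolves deterministically until (11) is added. The $\Delta_i$ are therefore conditionally independent centered Gaussian vectors. The covariance at step $j$ is $S_{\rm old}^{-1}-S_{\rm new}^{-1}$. Its eigenvalues are at most $1/\lambda_{j-1}-1/\lambda_j$. Equality holds except in the *raised* directions, where the eigenvalue of $S_{\rm old}$ exceeds $\lambda_{j-1}$.

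Let $\lambda$ be the last level of the block. Just before (11) is added, every $\Delta_i$ lies in the eigenspace of $S$ for $\lambda$. So (11) replaces at most $r$ copies of $\lambda$ by values $\lambda(1+z)$ and leaves the other eigenvalues unchanged.

Each such $z$ is stochastically dominated by $C\eta^2\chi^2_{rd}$, where $C$ depends only on $r$ and $k$. The eigenvalue still exceeds the level $i$ steps later only if $z>i\eta$. Summing over $i$, the expected number of raised directions is at most
$$r+Cd\eta\ \text{ at the first step of a block, and }\ Cd\eta\ \text{ at its other steps.}\tag{12}$$

If no eigenvalue were raised and $y_i=m_i$, step $j$ would cost at most
$$d\,\frac{\lambda_j-\lambda_{j-1}}{\sqrt{u_j}}+d\,\frac{2(\sqrt{u_{j+1}}-\sqrt{u_j})}{\lambda_j}=4\sqrt2\,d\sinh(\eta/2)=2\eta\cdot\sqrt2\,d+O(d\eta^3).\tag{13}$$
Each step advances $\log u$ by $2\eta$. Relative to (13), raising an eigenvalue by the factor $1+z$ saves at least
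$$\sqrt2\,e^{-\eta/2}\log(1+z)\tag{14}$$
in later probes. It also reduces the later cost of posterior variance by
$$2\sqrt2\sinh(\eta/2)\sum_{i\ge1}\Big(1-\frac{e^{i\eta}}{1+z}\Big)_+\ \ge\ \sqrt2\Big[\log(1+z)-\frac z{1+z}-\eta\Big].\tag{15}$$

These savings add up, because an eigenvalue is raised only when it equals the current level. We count only raises with $z$ below a fixed constant. Their savings are collected within a bounded number of steps, so stopping at $N$ does not affect the limit in (4). The only additional cost is $2(\sqrt{u_{j+1}}-\sqrt{u_j})\,\mathrm E\|y_i-m_i\|^2$ in the step $j$ at which $y_i$ is played.

**Every dimension.** Fix $d$, take $r=2$ and $k=1$, and let $\eta\to0$. Then $y_i=m_i$. By (12), with probability $1-O(\eta)$ there is no raised direction at the second step of a block. In that case (11) produces $z=(\frac12+o(1))\eta^2\chi_d^2$. By (14), the expected saving per block is at least a positive multiple of $\eta^2$. For small $\eta$ this exceeds the $O(\eta^3)$ error in (13), so $c_d<\sqrt2\,d$.

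**Large dimension.** Fix $r$, $k$ and $\vartheta>0$, and take $\eta=\sqrt{\vartheta/d}$. By (12), the expected number of raised directions is $O(\sqrt d)$. Consider a block starting at time $u$. By Chebyshev's inequality, the Gram matrix of $\Delta_1,\dots,\Delta_r$, divided by $d\eta/\sqrt{2u}$, tends to $I_r$ in probability, uniformly over blocks.

Also $\ell_i\sim2\eta u$ and $\lambda\sim\sqrt{2u}$. The values $z$ therefore converge in probability to the eigenvalues of $\vartheta XX^{\mathsf T}$, where
$$X=(I-\mathbf 1\mathbf 1^{\mathsf T}/r)EK .$$
The additional cost per block is at most $\sqrt2\,\vartheta\|E(K-I)\|_F^2+o(1)$. Put
$$g(z)=2\log(1+z)-\frac z{1+z},\qquad\Gamma=\frac1r\Big[\operatorname{tr}g(\vartheta XX^{\mathsf T})-\vartheta\|E(K-I)\|_F^2\Big].$$
By (14) and (15), the net expected saving per step is at least $\sqrt2\,\Gamma-o(1)$. Dividing by $2\eta$ and using (13),
$$c_d\le\sqrt2\,d-\Big(\frac\Gamma{2\sqrt\vartheta}-o(1)\Big)\sqrt{2d}.$$
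The next lemma completes the proof of Theorem 5. ∎

**Lemma 3.** $\displaystyle\sup_{\vartheta,k,r}\Gamma/\sqrt\vartheta\ge2$.

## 5 | CONCLUSIONS

The optimal leading coefficient in the regret bound of Hong et al. (2020) is $c_d\sigma$. It does not depend on the curvature, on convexity, or on any feature of regular noise other than its variance at the optimum. We have characterized $c_d$ in every dimension and found its first two asymptotic terms.

Three questions remain open. We have no closed form for $c_d$ at fixed $d$, even for $d=1$. We do not know whether Assumption 3 can be dropped from Theorem 2; without it, Theorem 1 gives every $\kappa_1>\sqrt2\,d\sigma$ when $s$ is tuned to $\sigma$. Finally, it would be useful to approach $c_d\sigma$ with a moderate, explicit $\kappa_2$ under convexity.

## APPENDIX: PROOFS OF THE LEMMAS

**Proof of Lemma 1.** Put $h=1/j$. We use the standard median-of-means estimator: $\hat f(x)$ is the median of $2j^2+1$ averages of $j^7$ observations each. For $j\ge4M$, Chebyshev's inequality shows that each average errs by more than $h^3$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-j^2/4}$.

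Let $\hat x$ minimize $\hat f$ over $\Omega\cap h\mathbb Z^d$ together with one fixed point of $\Omega$. With fresh observations, set
$$\hat H_{il}=\hat H_{li}=\frac1{4h^2}\sum_{a,b\in\{-1,1\}}ab\,\hat f(\hat x+ahe_i+bhe_l),\qquad i\le l.$$
If this matrix is not positive definite, replace it by $I$.

There are $O(j^d)$ estimates, so all are accurate to $h^3$ with probability $1-O(4^{-j})$. On that event, for large $j$, (2) gives $f(\hat x)-f(x^*)\le Ch^2$ and hence $\|\hat x-x^*\|\le Ch$. The exact second difference is an average of $\partial_i\partial_lf$ over points within $O(h)$ of $x^*$. Estimation changes it by at most $h$. Continuity of the Hessian finishes the proof. ∎

**Proof of Lemma 2.** Take a plan of finite cost. Make it switch permanently to zero at the first cell for which $\|y_i\|>a$. This adds at most $2\sqrt N\,\mathrm E[\|\theta\|^2;\max_i\|y_i\|>a]$ to the cost, which vanishes as $a\to\infty$. Next fix a value of the seed whose conditional cost is no larger than the average.

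Now mollify the bounded measurable maps $y_i$. The resulting maps are continuous, obey the same bound, and converge Lebesgue-almost everywhere. The joint densities of $(\theta,\nu,Z_1,Z_2,\dots)$ are products of Gaussian kernels, so they also converge almost everywhere. Their integrals against $1+\|\theta\|^2$ all equal $1+d$. Scheffé's lemma with this weight shows that the costs converge. ∎

**Proof of Lemma 3.** Write $\zeta=e^{i\omega}$ and $p=\vartheta/|1-\zeta|^2$, and let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$. Let $t$ be a nonnegative even trigonometric polynomial, and put $\psi=1+|1-\zeta|^2t$. By the Fejér–Riesz theorem, $\psi=|k(\zeta)|^2$ for a real polynomial $k$ with no zero in the closed unit disc and with $k(1)=1$.

*The cost term.* The function $\zeta(k-1-\log k)/(1-\zeta)^2$ is analytic on the closed disc and vanishes at $0$, so its average on the circle is zero. On the circle, $\zeta/(1-\zeta)^2=-|1-\zeta|^{-2}$. Taking real parts gives
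$$\langle p\,(2\operatorname{Re}k-2-\log\psi)\rangle=0 .$$
The matrix $E(K-I)$ is lower triangular Toeplitz with polynomial symbol $(k-1)/(1-\zeta)$. Parseval's identity therefore gives
$$\frac\vartheta r\|E(K-I)\|_F^2\le\langle p\,|k-1|^2\rangle=\langle p\,(\psi-1-\log\psi)\rangle .$$

*The gain term.* We use the classical comparison of Toeplitz and circulant matrices. Let $X_0$ be the circulant with eigenvalue $k(\zeta)/(1-\zeta)$ at each $r$th root of unity $\zeta\ne1$, and eigenvalue $0$ at $\zeta=1$. Multiply either $EK$ or $X_0$ on the left by the circulant with symbol $1-\zeta$. In both cases the result differs from the circulant with symbol $k$ by a matrix whose rank is bounded independently of $r$. The multiplier has a one-dimensional kernel, so $X-X_0$ also has bounded rank.

By interlacing, the singular values of $X$ dominate those of $X_0$ after a bounded number of the largest are discarded. Each discarded value contributes $O(\log r)$ to the trace. Passing from Riemann sums to the integral, we obtain
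$$\liminf_{r\to\infty}\Gamma\ge\big\langle g(p\psi)-p\,(\psi-1-\log\psi)\big\rangle .\tag{A1}$$

*Choice of $\psi$.* For $p>0$, define $z>0$ by $p=z^3/(1+z)^2$, and put $\psi_*=z/p=(1+1/z)^2$. The corresponding function
$$t_*=\frac{p(\psi_*-1)}\vartheta=\frac{z(2z+1)}{\vartheta(1+z)^2}$$
is even, nonnegative and continuous on the circle, including at $\omega=0$. Its Fejér means are admissible choices of $t$ and converge uniformly to $t_*$. The integrand in (A1) is Lipschitz in $t\ge0$, uniformly in $\omega$. Hence
$$\sup_{k,r}\Gamma\ge\langle h(p)\rangle,\qquad h(p)=g(z)-z+p+p\log(z/p).$$

Since $g'(z)=1-p/z$, we have $h'(p)=2\log(1+1/z)>0$. Also $h(0+)=0$. Using $|1-\zeta|\le|\omega|$,
$$\sup_{k,r}\frac\Gamma{\sqrt\vartheta}\ge\frac1\pi\int_0^{\pi/\sqrt\vartheta}h(\omega^{-2})\,d\omega .$$
Finally, Tonelli's theorem and an integration by parts give
$$\int_0^\infty h(\omega^{-2})\,d\omega=\int_0^\infty\frac{h'(p)}{\sqrt p}\,dp=\int_0^\infty\frac{2z^{3/2}}{1+z}\cdot\frac{2\,dz}{z(1+z)}=4\int_0^\infty\frac{\sqrt z\,dz}{(1+z)^2}=2\pi .$$
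Letting $\vartheta\to0$ proves the lemma. ∎
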